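# Barrier diffusions and the algorithmic threshold for random polynomials under arbitrary constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a known cost plus an isotropic Gaussian polynomial of bounded degree in $n$ variables. The feasible set is a polytope $\{Ax=b,\ x\ge0\}$, or any other compact set, in the ball of radius $\sqrt n$. We introduce a martingale control problem and show that its value is, up to $\epsilon n$, the best expected cost of a stable algorithm when the constraints are enforced by an exact penalty. Stable algorithms include all algorithms that are Lipschitz in the data. We then show that a projected Stochastic Differential Equation (SDE) at fixed temperature, followed by one rounding step, reaches this value with probability exponentially close to one. Its running time, and the number of steps in its Euler scheme, depend neither on $n$ nor on the constraints. The barrier term does not depend on the random polynomial. It is a nonconvex penalty, and we do not claim that it can be evaluated in polynomial time.

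**Keywords** Stochastic global optimization · Projected diffusions · Barrier methods · Stochastic control · Algorithmic thresholds · Random matrices

## 1 Introduction

Diffusion methods for global optimization are usually analyzed for a fixed problem and unlimited time. They are usually applied to large problems with a limited budget. This paper concerns the second situation, for the problem

$$\min_x\ f(x)=f_0(x)+H(x)\qquad\text{s.t.}\quad x\in K. \tag{1.1}$$

Here $f_0$ is a known cost, $H$ is a Gaussian random polynomial, and $K$ is a compact subset of $\mathcal F=\{x\in\mathbb R^n\mid Ax=b\}$. The main example is the polytope $K=\mathcal F\cap\mathbb R^n_+$, but nonlinear and integrality constraints are allowed.

Gradient flow with slowly decreasing noise was developed as a global method in [1, 5, 7]. Parpas, Rustem and Pistikopoulos [16] adapted it to polytopes through the SDE

$$dX(t)=P[-\nabla f(X(t))+\mu X(t)^{-1}]\,dt+\sqrt{2T(t)}\,P\,dB(t). \tag{1.2}$$

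In this equation $P$ is the orthogonal projection onto $\ker A$, the inverse is taken by coordinates, and the barrier parameter $\mu$ is lowered in stages. Their analysis lets $t\to\infty$. Their experiments point to something else: as $n$ goes from 3 to 1000, the number of gradient evaluations grows by a factor of less than three. Two questions follow. What can be achieved on a given polytope with a budget that does not grow with $n$? Is there a barrier with which the projected diffusion achieves it?

For a few feasible sets, much is known about the first question. Suppose that $EH(x)H(y)=n\xi(\langle x,y\rangle/n)$, so that $H$ is a mixed $p$-spin Hamiltonian. Algorithms were given for the sphere in [19] and for the cube in [6, 11, 14]. Huang and Sellke determined the best value of a Lipschitz algorithm on spheres and products of spheres [8, 9]. They obtained the corresponding bound on the cube for even $\xi$ [8]. Related thresholds for other objectives appear in [10, 15]. Langevin dynamics attains the threshold of a homogeneous polynomial on the sphere [17]. These results use the symmetry or the product structure of the feasible set, and a general system $Ax=b$ destroys both.

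We answer the two questions for every $K$ in the ball of radius $\sqrt n$. Let $\psi$ be an exact penalty function for $(f_0,K)$. Apart from a cutoff far from $K$, the threshold is

$$\inf\ E\Big[\psi(M_1)-\int_0^1\sqrt{\xi'(q_s)+s\,\xi''(q_s)\,\tfrac1n\operatorname{tr}S_s^2}\ \operatorname{tr}S_s\,ds\Big],\qquad q_s=\frac{|M_s|^2}{n}. \tag{1.3}$$

The infimum is over martingales $dM_s=S_s\,dB_s$ in $\mathcal F$ with $0\preceq S_s\preceq LP$, where $L$ is a large constant. Theorem 2.2 makes three statements, each for large $n$ and up to an error $\epsilon n$. No stable algorithm has expected cost below (1.3). Some stable algorithm attains it for the penalized problem. Finally, a projected barrier diffusion followed by rounding attains it in bounded time. The barrier is built from the value function of (1.3) and from a random polynomial independent of $H$. Our bound on the work counts gradient evaluations of $H$ only.

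Several ideas come from earlier work. Revealing the coefficients gradually is due to Huang and Sellke [9]. Huang, Sellke and Sun [10] follow the Doob martingale of an algorithm along such a Brownian revelation and constrain it by random matrix theory. A scalar control problem for the cube was introduced in [6]. Uniform control of the Hessian goes back to Subag [19], and it was combined with a potential and free probability in [11]. The linearization in our Appendix is related to that of [17]. The new elements are an identity for random Hessians that holds for arbitrary matrix controls on arbitrary subspaces, a dimension-free treatment of the $n$-dimensional control problem, and a barrier that makes gradient dynamics carry out the optimal control.

Section 2 defines the method and states the theorem. The Hessian identity is proved in Sect. 3, and the threshold is identified in Sect. 4. In Sect. 5 we prove that the diffusion reaches it. Consequences and limitations are discussed in Sect. 6.

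## 2 Projected SDE and the control problem

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or tensor, and $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms. Let $\tau=\frac1n\operatorname{tr}$, $q(x)=|x|^2/n$ and $\mathbb B_r=\{|x|\le r\sqrt n\}$. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^n$. Our assumptions are as follows.

A1. $K$ is a nonempty compact subset of $\mathcal F\cap\mathbb B_1$.

A2. $f_0$ is deterministic and continuous on $K$, normalized so that $\min_Kf_0=0$.

A3. For fixed $c_1,\dots,c_{\bar p}\ge0$ and tensors $G=(G^{(p)})$ with independent standard Gaussian entries,

$$H(x)=\theta(q(x))\sum_{p=1}^{\bar p}c_p\,n^{-(p-1)/2}\langle G^{(p)},x^{\otimes p}\rangle,\qquad \xi(q)=\sum_pc_p^2q^p .$$

Here $\theta$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. It has no effect on (1.1).

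Let $(G_s)_{0\le s\le1}$ be a standard Brownian motion with $G_1=G$. Writing $H(x)=\langle G,\Psi(x)\rangle$, we put $H_s(x)=\langle G_s,\Psi(x)\rangle$. For $x\in\mathbb B_2$, the covariance of $\nabla H(x)$ is

$$\Psi'(x)^T\Psi'(x)=\alpha(x)^2I+\xi''(q(x))\,xx^T/n,\qquad \alpha(x)=\sqrt{\xi'(q(x))}. \tag{2.1}$$

Let $[u]=\sup_x\max_{0\le j\le3}n^{j/2-1}\|\nabla^ju(x)\|$. Then $[H]$ is at most a constant times $n^{-1/2}\max_p\|G^{(p)}\|$. Each $\|G^{(p)}\|$ has mean $O(\sqrt n)$ and is 1-Lipschitz in $G$. Gaussian concentration and Lévy's inequality therefore give $C_0=C_0(\xi)$ such that

$$\Pr\big(\sup_s[H_s]>C_0\big)\le e^{-n},\qquad E\sup_s[H_s]^2\le C_0^2 . \tag{2.2}$$

For a constant $\kappa\ge C_0$, define the penalty function

$$\psi(x)=\min_{y\in K}\{f_0(y)+\kappa\sqrt n\,|x-y|\}.$$

A minimizer $\bar x$, chosen measurably, is called the *rounding* of $x$. If $f_0=0$, it is a nearest feasible point. The penalty is exact in the following sense:

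$$\psi\le f_0\ \text{ on }K,\qquad f(\bar x)\le\psi(x)+H(x)\ \text{ for all }x\text{ if }[H]\le C_0. \tag{2.3}$$

For $L\ge1$, let $\mathcal S_L$ be the set of symmetric matrices with $0\preceq S\preceq LP$. With $q=q(x)$, put

$$\ell(s,x,S)=\theta(q)\sqrt{\xi'(q)+s\,\xi''(q)\,\tau(S^2)}\ \operatorname{tr}S .$$

Define

$$V(s,x)=\inf E\Big[\psi(M_1)-\int_s^1\ell(u,M_u,S_u)\,du\Big],\qquad \mathsf V_L=\inf_{x\in\mathcal F}V(0,x).$$

The first infimum is over progressively measurable $\mathcal S_L$-valued controls, with $dM_u=S_u\,dB_u$ and $M_s=x$. The zero control shows that $\mathsf V_L\le0$.

**Proposition 2.1** *There is $C_1=C_1(\xi)$ such that, if $\kappa\ge C_1$, then for every $L$ and every projection $P$,*

$$V(s,x)\ge(\kappa-C_1)\sqrt n\,(|x|-\sqrt n)_+-2C_1n .$$

*Proof* The reward $\ell$ vanishes outside $\mathbb B_3$ and is at most a constant times $n+\operatorname{tr}S^2$. The convex function $\sqrt n\sqrt{n+|x|^2}$ has Hessian at least $10^{-3/2}I$ on $\mathbb B_3$. Itô's formula for this function gives

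$$E\int_s^1\ell\,du\le C_1(n+\sqrt n\,E|M_1|)\le C_1\big(2n+\sqrt n\,E(|M_1|-\sqrt n)_+\big).$$

Since $\psi(x)\ge\kappa\sqrt n(|x|-\sqrt n)_+$, Jensen's inequality completes the proof. □

We take $C_0$ and $C_1$ large enough to remain valid when $c_1$ is increased by at most 1, and we fix $\kappa=C_0+3C_1+3$. Then

$$V\ge-2C_1n\ \text{ everywhere},\qquad V(s,x)\ge(C_0+3)n\ \text{ if }|x|\ge2\sqrt n. \tag{2.4}$$

A random point $X$ is called *$L$-stable* if the following holds in some filtration for which $(G_s)$ is a Brownian motion. There is a continuous martingale $M$ in $\mathcal F\cap\mathbb B_2$ with $M_1=X$ and

$$d\langle M\rangle_s=\Sigma_s\,ds,\qquad \Sigma_s\preceq L^2P .$$

Thus the forecast of the output has bounded volatility as the data are revealed. For example, let $X=\mathcal A(G,\omega)\in\mathcal F\cap\mathbb B_2$, where $\omega$ is independent randomness and $\mathcal A$ is $L$-Lipschitz in $G$. This is the class studied in [8, 9]. Then $E[X\mid G_s,\omega]$ is a Gaussian smoothing of $\mathcal A$, evaluated at $G_s$. The smoothing is again $L$-Lipschitz, so $X$ is $L$-stable.

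Our method has $k$ stages. In stage $j$ the barrier parameter is $\mu_j=k/j$, and for a time $t_0/\mu_j$ we follow

$$dX(t)=-P[\nabla H(X(t))+\mu_j\nabla\phi_j(X(t))]\,dt+\sqrt{2T}\,P\,dB(t). \tag{2.5}$$

Each $\phi_j$ is a minimum of finitely many smooth functions with bounded Hessians. Its gradient means the gradient of an active one, with ties broken by a fixed rule. The drift is measurable and grows linearly, so (2.5) has a unique strong solution for $T>0$ by [20] and localization. The equalities $Ax=b$ hold along the whole trajectory. The cost $f_0$ and the other constraints enter through $\phi_j$ and the final rounding.

**Theorem 2.2** *Fix $\xi$, $L\ge1$ and $\epsilon>0$. There are positive constants $n_0,L',k,t_0,c$, depending only on $\xi,L,\epsilon$, such that the following hold for all $n\ge n_0$ and all data satisfying A1–A3.*

*(a) Every $L$-stable $X$ satisfies $E[\psi(X)+H(X)]\ge\mathsf V_L-\epsilon n$. In particular, $Ef(X)\ge\mathsf V_L-\epsilon n$ if $X\in K$.*

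*(b) Some $L'$-stable $X$ satisfies $E[\psi(X)+H(X)]\le\mathsf V_L+\epsilon n$.*

*(c) For each $T\in(0,k^{-2}]$ there are a deterministic starting point $x_0\in\mathcal F$ and deterministic functions $\phi_1,\dots,\phi_k$ such that the rounding $\bar X\in K$ of the endpoint of (2.5) satisfies*

$$\Pr\big(f(\bar X)\le\mathsf V_L+\epsilon n\big)\ge1-e^{-cn}.$$

*The same statement holds for the Euler scheme with at least $kt_0$ equal steps per stage, and there $T=0$ is also allowed.*

The value $\mathsf V_L$ decreases with $L$. By (a) and (b), along any sequence of instances, $\lim_{L\to\infty}\liminf_n\mathsf V_L/n$ is exactly the optimal penalized cost per variable of stable algorithms.

It is enough to prove the theorem when $c_1>0$. Indeed, raising $c_1$ from $0$ to $\eta\le1$ changes $\mathsf V_L$ by at most $L\eta n$. It changes $H$ uniformly by at most $3\eta\sqrt n\,|G^{(1)}|$, and it does not affect stability. In (c), the added term is independent of $H$, so it can be placed in $\phi_j$ and then fixed by Fubini's theorem.

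From now on $c_1>0$. The letter $C$ denotes constants depending only on $\xi$ and $L$. We take $\epsilon$ small and prove the theorem with $C\epsilon$ in place of $\epsilon$. An event is *overwhelming* if its probability is at least $1-e^{-cn}$ for $n\ge n_0$, with $c$ and $n_0$ depending only on the fixed parameters. Since $\xi'\ge c_1^2$, we have, uniformly over $\mathcal S_L$,

$$[\ell(s,\cdot,S)]\le C,\qquad|\partial_s\ell|\le Cn. \tag{2.6}$$

## 3 Random Hessians on a subspace

Let $D$ be symmetric, and let $\lambda_i$ be the eigenvalues of $PDP$ on the range of $P$. For $\alpha>0$ define

$$\Gamma_L(\alpha,D)=\sum_i\min_{0\le y\le L}\big(\tfrac12\lambda_iy^2-\alpha y\big)=\min_{Y=PYP,\ \|Y\|\le L}\big\{\tfrac12\operatorname{tr}(Y^TDY)-\alpha\operatorname{tr}Y\big\}. \tag{3.1}$$

The two expressions agree because $Y_{ii}\le(YY^T)_{ii}^{1/2}\le L$ in an eigenbasis. A minimizer is $Y=P\,y_*(PDP)P$, where $y_*(\lambda)=\alpha/\max(\lambda,\alpha/L)$. The second expression gives

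$$|\Gamma_L(\alpha,D)-\Gamma_L(\alpha',D')|\le Ln|\alpha-\alpha'|+L^2\|D-D'\|_1 . \tag{3.2}$$

The quantity $\Gamma_L$ measures how far one can descend in response to a fresh random gradient of strength $\alpha$ when the Hessian is $D$. The next lemma evaluates it when the Hessian has a random part. Let $W$ be a GOE matrix with off-diagonal variance $1/n$.

**Lemma 3.1** *Given $\Lambda,L\ge1$ and $\zeta>0$, there are $L'$ and $n_0$ with the following property. For $n\ge n_0$, $\alpha\in[1/\Lambda,\Lambda]$, $\beta\in[0,\Lambda]$, any $P$, and any deterministic $D$ with $\|D\|\le\Lambda$,*

$$E\Gamma_{L'}(\alpha,D+\beta W)-\zeta n\le\min_{S\in\mathcal S_L}\Big\{\tfrac12\operatorname{tr}(DS^2)-\sqrt{\alpha^2+\beta^2\tau(S^2)}\operatorname{tr}S\Big\}\le E\Gamma_L(\alpha,D+\beta W)+\zeta n .$$

*Proof* Let $\mathcal M$ be the space of real $n\times n$ matrices with inner product $\tau(Y^TZ)$, and let

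$$\mathcal T=\bigoplus_{j\ge1}\mathcal M^{\otimes j}=\mathcal M\otimes(\mathbb R\oplus\mathcal T).$$

Matrices act on $\mathcal T$ by left multiplication of the first factor. Put $\mathsf lz=I\otimes z$ and $\mathsf w=\mathsf l+\mathsf l^*$. Then $\mathsf l^*(Y\otimes z)=\tau(Y)z$ for $z\in\mathcal T$, and $\mathsf l^*$ vanishes on $\mathcal M$. This is the standard model of a semicircular element free from $\mathcal M$ [18].

Let $Z$ be a noncommutative polynomial in $W$ and deterministic symmetric matrices. Define $\hat Z\in\mathcal T$ by substituting $\mathsf w$ for $W$ and applying the result to $I\in\mathcal M$. Voiculescu's asymptotic freeness theorem [2, Sect. 5.4] states that

$$E\tau(Y^TZ)=\langle\hat Y,\hat Z\rangle+o(1) \tag{3.3}$$

for any two such polynomials. By passing to subsequences, the error is uniform when the degrees, the coefficients, and the number and norms of the matrices are bounded. We also use that $\|W\|\le3$ is overwhelming and that all moments of $\|W\|$ are bounded.

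For the first inequality, fix $S\in\mathcal S_L$. Put $r=\tau(S^2)$, $\sigma=\sqrt{\alpha^2+\beta^2r}$ and $\nu=\beta^2r/\sigma^2$. Then $1-\nu=\alpha^2/\sigma^2$ is bounded below. Define

$$Z_0=S,\qquad Z_1=SWS,\qquad Z_{j+1}=S\big(WZ_j-\tau(S)Z_{j-1}\big).$$

By induction, $\hat Z_j=S^{\otimes(j+1)}$. Hence $\langle\hat Z_i,D\hat Z_j\rangle=\delta_{ij}\,\tau(DS^2)\,r^j$. Also $\langle\hat Z_{j+1},\mathsf w\hat Z_j\rangle=\tau(S)\,r^{j+1}$, while $\langle\hat Z_i,\mathsf w\hat Z_j\rangle=0$ unless $|i-j|=1$. For $Y=\frac\alpha\sigma\sum_{j=0}^m(-\beta/\sigma)^jZ_j$ we obtain

$$\langle I,\hat Y\rangle=\frac\alpha\sigma\tau(S),\qquad\langle\hat Y,D\hat Y\rangle=(1-\nu^{m+1})\tau(DS^2),\qquad\langle\hat Y,\mathsf w\hat Y\rangle=-\frac{2\beta r}{\sigma}(1-\nu^m)\tau(S).$$

Therefore $\frac12\langle\hat Y,(D+\beta\mathsf w)\hat Y\rangle-\alpha\langle I,\hat Y\rangle$ tends to $\frac12\tau(DS^2)-\sigma\tau(S)$ as $m\to\infty$, uniformly in the data. Fix $m$ large. We have $Y=PYP$, and $\|Y\|$ is bounded by a constant $L'$ when $\|W\|\le3$. On that event we use $Y$ in (3.1), and otherwise we use $0$. The inequality follows from (3.3).

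For the second inequality, let $Y$ be the minimizer for $\Gamma_L(\alpha,D+\beta W)$. Put $S=(EYY^T)^{1/2}\in\mathcal S_L$, define $\sigma$ as before, and let $Q=(S+\eta I)/\sigma$ for a small $\eta>0$. For $z\in\mathcal T$, let $u=\alpha\oplus(-\beta z)\in\mathbb R\oplus\mathcal T$. Then

$$\alpha\langle I,z\rangle-\tfrac\beta2\langle z,\mathsf wz\rangle=\langle z,I\otimes u\rangle\le\tfrac12\langle z,Q^{-1}z\rangle+\tfrac12\tau(Q)(\alpha^2+\beta^2|z|^2).$$

Approximating $y_*$ uniformly on $[-4\Lambda,4\Lambda]$ gives a polynomial $Z$ of bounded degree and coefficients with $E\|Z-Y\|^2$ as small as we wish. Take $z=\hat Z$ and apply (3.3). For large $n$,

$$E\big[\alpha\tau(Y)-\tfrac\beta2\tau(Y^TWY)\big]\le\tfrac12\tau(Q^{-1}S^2)+\tfrac12\sigma^2\tau(Q)+\eta\le\sigma\tau(S)+(\sigma+1)\eta .$$

Since $E\operatorname{tr}(Y^TDY)=\operatorname{tr}(DS^2)$, the second inequality follows. □

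A smooth function $u$ is called *$\Lambda$-regular* if

$$\|\nabla^2u(x)\|\le\Lambda,\qquad\|\nabla^2u(x)-\nabla^2u(y)\|_F\le\Lambda|x-y|\qquad\text{for all }x,y.$$

Every smooth $u$ is $[u]$-regular. The Hamiltonian of the control problem is

$$\mathcal H(s,x,D)=\min_{S\in\mathcal S_L}\big\{\tfrac12\operatorname{tr}(DS^2)-\ell(s,x,S)\big\}.$$

**Proposition 3.2** *Given $\Lambda$, there is $L'=L'(\xi,L,\Lambda,\epsilon)$ with the following property. Fix $s\in[0,1]$ and a family of at most $e^{\Lambda n}$ deterministic $\Lambda$-regular functions. With overwhelming probability, for every $u$ in the family and every $x\in\mathbb B_2$,*

$$\Gamma_{L'}\big(\alpha(x),\nabla^2(H_s+u)(x)\big)-\epsilon n\le\mathcal H(s,x,\nabla^2u(x))\le\Gamma_L\big(\alpha(x),\nabla^2(H_s+u)(x)\big)+\epsilon n .$$

*Proof* We work on the event $[H_s]\le C_0$. By (2.6), (3.2) and $\|\cdot\|_1\le\sqrt n\|\cdot\|_F$, all three quantities are $O(\sqrt n)$-Lipschitz in $x$. It therefore suffices to treat $e^{O(n)}$ pairs $(u,x)$, with $\epsilon/2$ in place of $\epsilon$.

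Fix such a pair. Differentiating the covariance shows that the compression of $\nabla^2H_s(x)$ to $x^\perp$ has the law of the compression of $\beta W$, where $\beta^2=s\xi''(q(x))$. Compression is a perturbation of rank at most two. By (3.2), it changes $\Gamma$ by $O(1)$, both for $\nabla^2H_s(x)$ and, in expectation, for $\beta W$. After compression, (3.2) shows that $\Gamma$ is an $O(1)$-Lipschitz function of independent standard Gaussian variables. It thus deviates from its mean by $\epsilon n/8$ with probability at most $2e^{-cn^2}$. Lemma 3.1 and a union bound finish the proof. □

## 4 The threshold for stable algorithms

The value function $V$ need not be smooth. This section constructs smooth substitutes, with bounds that do not depend on $n$. We combine the regularization of Lasry and Lions [13] with piecewise constant controls, in the manner of Krylov [12]. A function $u$ is $\lambda$-semiconcave if $u-\frac\lambda2|x|^2$ is concave. Define

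$$R_\eta u(x)=E\sup_y\Big\{u(x+\eta g+y)-\frac{|y|^2}{2\eta}\Big\}.$$

**Lemma 4.1** *Let $\eta\le1$, and let $u$ be $\lambda\sqrt n$-Lipschitz and $(2\eta)^{-1}$-semiconcave. Then $R_\eta u$ is $\lambda\sqrt n$-Lipschitz and $\eta^{-2}$-regular, and $|R_\eta u-u|\le(\lambda^2+\lambda)\eta n$. The supremum is attained with $|y|\le2\lambda\eta\sqrt n$.*

*Proof* Only the regularity needs an argument. Let $\tilde u(x)=\sup_z\{u(z)-|z-x|^2/2\eta\}$. Then $\tilde u+|x|^2/2\eta$ is convex. The function $u(z)-(|z-x|^2+|x|^2)/2\eta$ is jointly concave, so $\tilde u-|x|^2/2\eta$ is concave. Hence $\nabla\tilde u$ is $\eta^{-1}$-Lipschitz. For a unit vector $v$, Gaussian integration by parts gives

$$\partial_v\nabla^2R_\eta u(x)=\eta^{-1}E\big[(\nabla^2\tilde u(x+\eta g)v)\,g^T\big].$$

By Bessel's inequality, this matrix has Frobenius norm at most $\eta^{-2}$. □

Let $N=\lceil\epsilon^{-6}\rceil$, $h=1/N$ and $r_i=ih$. Define

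$$v_N(x)=\inf_y\Big\{\psi(x+y)+\frac{|y|^2}{2\epsilon}\Big\},\qquad v_i(x)=\min_{S\in\mathcal S_L}\big\{Ev_{i+1}(x+\sqrt h\,Sg)-h\,\ell(r_i,x,S)\big\}. \tag{4.1}$$

Then $\psi-C\epsilon n\le v_N\le\psi$. Averages and minima preserve Lipschitz and semiconcavity constants. By (2.6), every $v_i$ is therefore $C\sqrt n$-Lipschitz and $2\epsilon^{-1}$-semiconcave. Put $u_i=R_{\epsilon/4}v_i$, which is $16\epsilon^{-2}$-regular.

**Proposition 4.2** *We have $v_i\ge V(r_i,\cdot)-C\epsilon n$. Moreover, let $M$ be a continuous martingale with bounded $M_0$ and $d\langle M\rangle_s=\Sigma_s\,ds$, where $\Sigma_s\preceq L^2P$. Put $D_s=\nabla^2u_{\lceil Ns\rceil}(M_s)$. Then*

$$Ev_0(M_0)\le E\psi(M_1)+E\int_0^1\big[\mathcal H(s,M_s,D_s)-\tfrac12\operatorname{tr}(D_s\Sigma_s)\big]ds+C\epsilon n \tag{4.2}$$

*and consequently*

$$Ev_0(M_0)\le E\Big[\psi(M_1)-\int_0^1\ell(s,M_s,\Sigma_s^{1/2})\,ds\Big]+C\epsilon n. \tag{4.3}$$

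*Proof* Measurable minimizers in (4.1) define a piecewise constant control. By (2.6), its cost from $(r_i,x)$ is at most $v_i(x)+C(\epsilon+\sqrt h)n$. This proves the first claim.

Fix $S$, and insert the bound $v_i\le Ev_{i+1}(\cdot+\sqrt hSg)-h\ell(r_i,\cdot,S)$ into the definition of $u_i$. The supremum of an average is at most the average of the suprema. Using (2.6) and the bound on $|y|$ in Lemma 4.1, we get

$$u_i(x)\le Eu_{i+1}(x+\sqrt h\,Sg)-h\,\ell(r_i,x,S)+C\epsilon hn .$$

The expectation equals $u_{i+1}(x)+\frac12\int_0^hE\operatorname{tr}\big(S^2\nabla^2u_{i+1}(x+\sqrt t\,Sg)\big)dt$. We use the regularity of $u_{i+1}$ and minimize over $S$. For every $y$ and every $s\in[r_i,r_{i+1}]$, this gives

$$u_i(x)-u_{i+1}(x)\le h\Big[\mathcal H(s,y,\nabla^2u_{i+1}(y))+C\epsilon n+C\epsilon^{-2}\big(\sqrt h\,n+\sqrt n\,|x-y|\big)\Big].$$

Take $x=M_{r_i}$ and $y=M_s$, so that $E|x-y|\le L\sqrt{hn}$, and average over $s$. Then add Itô's identity

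$$Eu_{i+1}(M_{r_i})-Eu_{i+1}(M_{r_{i+1}})=-\tfrac12E\int_{r_i}^{r_{i+1}}\operatorname{tr}(D_s\Sigma_s)\,ds .$$

Summing over $i$ gives (4.2), since $\epsilon^{-2}\sqrt h\le\epsilon$. Taking $S=\Sigma_s^{1/2}$ in the definition of $\mathcal H$ gives (4.3). □

*Proof of Theorem 2.2(a)* Let $M$ be the martingale of $X$. Write $d\langle M,G\rangle_s=J_s\,ds$. Positivity of the joint bracket gives $J_sJ_s^T\preceq\Sigma_s$. By Itô's formula and (2.2),

$$EH(X)=E\int_0^1\Big[\operatorname{tr}\big(J_s\Psi'(M_s)\big)+\tfrac12\operatorname{tr}\big(\Sigma_s\nabla^2H_s(M_s)\big)\Big]ds .$$

Let $(e_i)$ be an orthonormal eigenbasis of $P(\nabla^2H_s(M_s)+D_s)P$ on the range of $P$. Put $y_i=\langle e_i,\Sigma_se_i\rangle^{1/2}\le L$. By (2.1),

$$|\langle e_i,J_s\Psi'(M_s)e_i\rangle|\le y_i\big(\alpha(M_s)+C|\langle M_s,e_i\rangle|/\sqrt n\big).$$

It follows that the integrand is at least

$$\Gamma_L\big(\alpha(M_s),\nabla^2H_s(M_s)+D_s\big)-\tfrac12\operatorname{tr}(D_s\Sigma_s)-C\sqrt n .$$

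For each $s$, Proposition 3.2 holds at all points of $\mathbb B_2$, and so at $M_s$. By (2.2), the exceptional event contributes $o(n)$ to the expectation. Combining this with Proposition 4.2, we find

$$E[\psi(X)+H(X)]\ge Ev_0(M_0)-C\epsilon n\ge\mathsf V_L-C\epsilon n .$$

The statement for $X\in K$ follows from (2.3). □

For the other direction we use the cost of holding one control fixed. For $S\in\mathcal S_L$ and $s\in[r_i,r_{i+1}]$, define the *branch*

$$U_{i,S}(s,x)=E\,(R_{\epsilon h}v_{i+1})\big(x+\sqrt{r_{i+1}-s}\;Sg\big)-(r_{i+1}-s)\,\ell(r_i,x,S).$$

**Proposition 4.3** *There are $\Lambda=\Lambda(\xi,L,\epsilon)$ and sets $\mathcal N_i\subset\mathcal S_L$ of at most $e^{\Lambda n}$ matrices such that the branches $U=U_{i,S}$ have the following properties.*

*B1. $U(s,\cdot)$ is $C\sqrt n$-Lipschitz and $\Lambda$-regular. Also $|\partial_sU|\le\Lambda n$ and*
$$|\partial_sU(s,x)-\partial_sU(s',x')|\le\Lambda\big(n|s-s'|^{1/2}+\sqrt n\,|x-x'|\big).$$

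*B2. $\partial_sU+\frac12\operatorname{tr}(S^2\nabla^2U)-\ell(s,x,S)\le C\epsilon n$.*

*B3. $|U(r_{i+1},\cdot)-v_{i+1}|\le C\epsilon hn$ everywhere, and $\min_{S\in\mathcal N_i}U_{i,S}(r_i,\cdot)\le v_i+C\epsilon hn$ on $\mathbb B_3$.*

*B4. $U\ge-Cn$ everywhere, and $U(s,x)\ge(C_0+2)n$ if $|x|\ge2\sqrt n$.*

*Proof* We have

$$\partial_sU=\ell(r_i,x,S)-\tfrac12E\operatorname{tr}\Big(S^2\,\nabla^2(R_{\epsilon h}v_{i+1})\big(x+\sqrt{r_{i+1}-s}\;Sg\big)\Big).$$

So B1 follows from Lemma 4.1 and (2.6). The left side of B2 equals

$$\ell(r_i,x,S)-\ell(s,x,S)-\tfrac12(r_{i+1}-s)\operatorname{tr}\big(S^2\nabla^2\ell(r_i,x,S)\big),$$

which is at most $Chn$. Let $\mathcal N_i$ contain one minimizer in (4.1) for each point of an $\epsilon h\sqrt n$-net of $\mathbb B_3$. Then B3 follows from Lemma 4.1 and the Lipschitz bounds. Finally, $U(s,\cdot)\ge v_{i+1}-C\sqrt h\,n\ge V(r_{i+1},\cdot)-C\epsilon n$, so (2.4) gives B4. □

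Fix $x_0\in\mathcal F$ with $V(0,x_0)\le\mathsf V_L+\epsilon n$. By (2.4), it lies in the interior of $\mathbb B_2$. By (4.3), $v_0(x_0)\le\mathsf V_L+C\epsilon n$.

*Proof of Theorem 2.2(b)* Start at $M_0=x_0$. At time $r_i$, choose $S\in\mathcal N_i$ to minimize $U_{i,S}(r_i,M_{r_i})$, and write $U=U_{i,S}$. Until time $r_{i+1}$, follow

$$dM_s=-\alpha(M_s)^{-1}\,Y_s\,\Psi'(M_s)^T\,dG_s .$$

Here $Y_s$ is the minimizer for $\Gamma_{L'}(\alpha(M_s),\nabla^2(H_s+U)(M_s))$, with $L'$ from Proposition 3.2. The coefficients are locally Lipschitz in $(M,G)$. Stop at the time $\vartheta$ when $M$ reaches $\partial\mathbb B_2$, with $\vartheta=1$ if it does not. By (2.1), $\Sigma_s$ equals $Y_s^2$ plus a bounded matrix of rank one. Hence $X=M_\vartheta$ is $CL'$-stable.

Let $\mathcal E_s=H_s(M_s)+U(s,M_s)$. By B3, it starts below $\mathsf V_L+C\epsilon n$, and its upward jumps total at most $C\epsilon n$. Its martingale part is $O(\sqrt n)$ in $L^2$. Its drift is $\partial_sU+\Gamma_{L'}+O(1+[H_s])$. By B2 and Proposition 3.2, the positive part of the drift has expectation at most $C\epsilon n$. Thus

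$$E(\mathcal E_\vartheta-\mathsf V_L)_+\le C\epsilon n .$$

If $\vartheta<1$ and $\sup_s[H_s]\le C_0$, then B4 gives $\mathcal E_\vartheta\ge2n$. So $\Pr(\vartheta<1)\le C\epsilon$. The difference $\psi(X)-U(\vartheta,X)$ is always at most $Cn$, and it is at most $C\epsilon n$ if $\vartheta=1$. Since $EH(X)=EH_\vartheta(X)$, the result follows. □

## 5 Convergence of the method

The martingale just constructed uses Hessians and remembers which branch it has chosen. The SDE (2.5) does neither. The next lemma shows that gradient dynamics achieves the descent $\Gamma$ by itself when the objective receives a small independent increment. It also shows that changes of branch do no harm, provided that the branches cross transversally.

**Lemma 5.1** *Given $\Lambda,L',\rho,\zeta>0$, there are $t_0$ and $\delta_0$ such that the following holds for each fixed $\delta\le\delta_0$ and all $0<T\le\delta^2$. Let $F=\min_aF_a$ be a finite minimum of deterministic $\Lambda$-regular functions with*

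$$|P\nabla(F_a-F_{a'})(x)|\ge\rho\sqrt n\qquad\text{for all }x\text{ and all }a\ne a'. \tag{5.1}$$

*Let $H'$ be a copy of $H$ independent of $B$. Put $\hat F=F+\sqrt\delta H'$ and $\hat F_a=F_a+\sqrt\delta H'$. Let $X$ solve*

$$dX=-P\nabla\hat F(X)\,dt+\sqrt{2T}\,P\,dB,\qquad X(0)=z\in\mathcal F\cap\mathbb B_2,$$

*and put $z'=X(t_0)$. With overwhelming probability, at least one of the following holds:*

*(i) $\hat F(z')\le F(z)-\Lambda\delta n$;*

*(ii) $|z'-z|\le\zeta\sqrt n$, and $\hat F_a(z')\le F(z)+\delta\,\Gamma_{L'}(\alpha(z),\nabla^2F_a(z))+\zeta\delta n$ for some $a$.*

*The same is true for the Euler scheme with equal steps of length at most $\delta$, also when $T=0$. No constant depends on the number of branches.*

*Proof* See the Appendix. □

*Proof of Theorem 2.2(c)* To obtain (5.1), we reserve a few directions and tilt each branch differently along them. Let $\Pi\preceq P$ be a projection of rank $d=\min(\operatorname{rank}P,\lceil\epsilon^2n\rceil)$, and let $P'=P-\Pi$. In this proof, $v_i$, $U_{i,S}$ and $\mathcal N_i$ are the objects of Sect. 4 built with $P'$ in place of $P$. The symbols $\Gamma$, $\mathcal H$, $\mathsf V_L$ and $x_0$ still refer to $P$.

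Little is lost by reserving these directions. Given a control $S_s$ for $P$, started at $x_0$, put $M'=x_0+P'(M-x_0)$ and $S'=(P'S^2P')^{1/2}$. Then

$$E|M_s-M_s'|^2\le L^2d,\qquad\operatorname{tr}S'=\|P'S\|_1\ge\operatorname{tr}S-Ld,\qquad\operatorname{tr}S'^2\ge\operatorname{tr}S^2-L^2d .$$

Applying (4.3) to $M'$ shows that we still have $v_0(x_0)\le\mathsf V_L+C\epsilon n$.

For $S\in\mathcal N_i$, choose vectors $\chi_S$ in the range of $\Pi$, with $|\chi_S|\le h\sqrt n$ and mutual distances at least $\rho\sqrt n$. If $d\ge\epsilon^2n$, a volume bound allows $\rho=he^{-\Lambda/\epsilon^2}$. Otherwise $P'=0$ and $\mathcal N_i$ has one element. Put $w(x)=\Pi(x-x_0)$ and

$$\tilde U_{i,S}(s,x)=U_{i,S}(s,x-w(x))+\langle\chi_S,w(x)\rangle+\epsilon^{-2}|w(x)|^2,\qquad\Phi_i=\min_{S\in\mathcal N_i}\tilde U_{i,S}.$$

Since $\Pi\nabla(\tilde U_{i,S}-\tilde U_{i,S'})=\chi_S-\chi_{S'}$, condition (5.1) holds. Enlarge $\Lambda$ so that $\tilde U_{i,S}(s,\cdot)$, and also $H_s+\tilde U_{i,S}(s,\cdot)$, is $\Lambda$-regular whenever $[H_s]\le C_0$.

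Call $H_s(x)+\Phi_i(s,x)$ the *energy*. Suppose that it is at most $n$ and that $[H_s]\le C_0$. The first part of B4 gives $|w(x)|\le C\epsilon\sqrt n$. The active branch then has $U_{i,S}(s,x)\le(C_0+1+C\epsilon)n$, so the second part of B4 gives $x\in\mathbb B_2$. Since $S\Pi=0$, B2 and (2.6) show that at such a point every branch satisfies

$$\partial_s\tilde U_{i,S}+\mathcal H(s,x,\nabla^2\tilde U_{i,S})\le C\epsilon n. \tag{5.2}$$

By B3, we also have at such a point

$$\Phi_{i+1}(s,x)\le\Phi_i(s,x)+C\epsilon hn\ \text{ if }s=r_{i+1}<1,\qquad\psi(x)\le\Phi_{N-1}(s,x)+C\epsilon n\ \text{ if }s=1. \tag{5.3}$$

Take $L'$ from Proposition 3.2. Take $t_0$ and $\delta_0$ from Lemma 5.1, with $\zeta=\epsilon/\Lambda$. Let $\delta=1/k\le\min(\delta_0,\zeta^2)$, where $k$ is a multiple of $N$. In stage $j$, put $s=(j-1)\delta$ and $i=\lfloor Ns\rfloor$, and define

$$\phi_j=\Phi_i(s,\cdot)+H_{j\delta}-j\delta\,H .$$

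The Brownian bridge $(G_s-sG)$ is independent of $G$, so the functions $\phi_j$ are independent of $H$. After a linear change of time, stage $j$ of (2.5) is the diffusion with potential $H_{s+\delta}+\Phi_i(s,\cdot)$ and temperature $T/\mu_j\le\delta^2$, run for time $t_0$.

Let $z$ and $z'$ be the first and last points of this stage, and suppose that the energy at $(s,z)$ is at most $n$. Condition on $(G_u)_{u\le s}$ and on the noise of the earlier stages. Then Lemma 5.1 applies with

$$F_S=H_s+\tilde U_{i,S}(s,\cdot),\qquad H'=(H_{s+\delta}-H_s)/\sqrt\delta .$$

In case (i), the bound $|\partial_s\tilde U|\le\Lambda n$ shows that the energy at $(s+\delta,z')$ is at most $F(z)$. In case (ii), B1 bounds this energy, for some $S$, by

$$F(z)+\delta\Big[\Gamma_{L'}\big(\alpha(z),\nabla^2F_S(z)\big)+\partial_s\tilde U_{i,S}(s,z)\Big]+C\epsilon\delta n .$$

By Proposition 3.2 and (5.2), this is at most $F(z)+C\epsilon\delta n$.

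The initial energy is at most $\mathsf V_L+C\epsilon n$. Each of the $k$ stages adds at most $C\epsilon\delta n$. By (5.3), each change of $i$ adds at most $C\epsilon hn$. Only a bounded number of overwhelming events is involved. On their intersection, induction shows that the energy stays below $\mathsf V_L+C\epsilon n\le n$. Now (5.3) and (2.3) give $f(\bar X)\le\mathsf V_L+C\epsilon n$.

Finally, by Fubini's theorem, some realization of the bridge has conditional failure probability at most $e^{-cn}$. Fixing it makes the $\phi_j$ deterministic. The proof for the Euler scheme is identical. □

## 6 Consequences and limitations

We first compare the method with the logarithmic barrier of [16].

**Corollary 6.1** *Assume A1–A3, and fix $L,\Lambda,t_*,\epsilon$.*

*(a) If $\mathcal A$ is an $L$-Lipschitz map into $K$, then $f(\mathcal A(G))\ge\mathsf V_L-\epsilon n$ with overwhelming probability.*

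*(b) Let $K=\mathcal F\cap\mathbb R^n_+$ contain a strictly positive point, and let $f_0$ have a $\Lambda$-Lipschitz gradient. Run (1.2) from a deterministic point of $K$, with any deterministic piecewise constant $\mu(t)>0$ and bounded $T(t)$, and with normal reflection if needed. There is $L_*=L_*(\xi,\Lambda,t_*)$ such that $f(X(t_*))\ge\mathsf V_{L_*}-\epsilon n$ with overwhelming probability.*

*Proof* Let $\Omega=\{G\mid[H]\le C_0\}$. On $\Omega$, the function $G\mapsto(\psi+H)(\mathcal A(G))$ is $O(\sqrt n)$-Lipschitz. By (2.2), a Lipschitz extension from $\Omega$ has the same mean up to $o(n)$. Part (a) now follows from Theorem 2.2(a), Gaussian concentration and (2.3).

For (b), the equation can be solved for each fixed path of the noise [3]. The barrier and reflection terms are monotone. For $G,G'\in\Omega$, the corresponding solutions therefore satisfy

$$\tfrac{d}{dt}|X-X'|\le(C_0+\Lambda)|X-X'|+C_\xi|G-G'|,$$

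where $C_\xi$ depends only on $\xi$. So $X(t_*)$ is $L_*$-Lipschitz on $\Omega$. Extend it by Kirszbraun's theorem, project onto $K$, and apply (a). Then average over the noise. □

Thus, up to $\epsilon n$, the diffusion of Theorem 2.2(c) with $L=L_*$ is at least as good as (1.2) under every such schedule of length $t_*$. It also finds approximate global minima whenever any stable algorithm does.

**Corollary 6.2** *Suppose that some $L$-stable $X\in K$ has $Ef(X)\le E\min_Kf+\epsilon n$. Then the diffusion of Theorem 2.2(c) satisfies $f(\bar X)\le\min_Kf+4\epsilon n$ with overwhelming probability.*

*Proof* Combine parts (a) and (c) of Theorem 2.2. The minimum concentrates because it is $O(\sqrt n)$-Lipschitz in $G$. □

For example, the hypothesis holds for a random quadratic form on $[-1,1]^n$, for every $\epsilon$, with a suitable $L$ and large $n$. The algorithm of [6] is Lipschitz [8], and the condition under which it is optimal was proved by Chen [4].

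The formula can also be checked against the ball. Take $P=I$ and $S_s=\sqrt{\dot q(s)}\,I$, for a deterministic increasing function $q$. The reward per variable tends to $\int_0^1\big(\dot q\,\frac{d}{ds}[s\,\xi'(q)]\big)^{1/2}ds$. This is the single-species, zero-field case of the functional in [9, Eq. (1.6)].

Three limitations should be kept in mind. First, the barrier, the starting point and the rounding may be expensive to compute. At this generality that cannot be avoided, since for small $\xi$ they approximately minimize an arbitrary $f_0$ over $K$. Second, the inequality constraints are enforced only by the final rounding. Third, the threshold is exact for stable algorithms. We do not claim that Lipschitz algorithms attain it on every set, that the diffusion in (c) is itself stable, or that unstable algorithms cannot do better.

## 7 Conclusions

For a Gaussian polynomial objective, one martingale control problem determines what stable algorithms can achieve on any feasible set in the ball of radius $\sqrt n$. The equality constraints enter through the range of the control, and the other constraints through its terminal cost. The same problem supplies a barrier with which the projected diffusion reaches the threshold in a bounded number of gradient evaluations. The temperature can stay fixed, because the decrease in cost comes from removing a random perturbation of the objective in small steps. It remains open for which polytopes the barrier can be chosen convex, or evaluated in polynomial time.

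## Appendix

We prove Lemma 5.1. All derivatives are taken within $\mathcal F$. Choose $t_0\ge\max(L'/c_1,\,L'^2/\zeta)$. Constants in $O(\cdot)$ may depend on $\xi,\Lambda,L',\rho,t_0$, but not on $\delta$ or $n$. Let $-\nu_t$ be the drift at time $t$. For the Euler scheme, we interpolate with the drift frozen at the last node. For the SDE, every time counts as a node. Put $I_t=\int_0^t|\nu_u|^2du$.

*Step 1: an energy inequality.* With overwhelming probability,

$$[H']\le C_0,\qquad\sqrt\delta\,|H'(z)|\le\delta^2n,\qquad\sup_{t\le t_0}\sqrt{2T}\,|B(t)|=O(\delta\sqrt n).$$

Then $\hat F$ is $O(1)$-semiconcave. Let $m_t=\sqrt{2T}\int_0^t\langle\nu_u,dB(u)\rangle$. At every node,

$$\hat F(X(t))\le\hat F(z)-(1-O(\delta))I_t+m_t+O(Tn).$$

For the SDE, this follows from Itô's formula applied to mollifications of $\hat F$. Indeed, ties between branches form a null set by (5.1), and $X(t)$ has a density. For the Euler scheme, it follows from semiconcavity at each step, since the squared Brownian increments sum to $O(n)$ with overwhelming probability. The exponential martingale inequality gives $\sup_t(m_t-I_t/4)\le\delta^2n$ outside an event of probability $e^{-n/4}$. Hence, at every node,

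$$\hat F(X(t))\le F(z)-\tfrac12I_t+O(\delta^2n). \tag{A.1}$$

If $I_{t_0}\ge(2\Lambda+1)\delta n$, then (i) holds. Assume the opposite from now on. By the Cauchy–Schwarz inequality, $|X(t)-z|=O(\sqrt{\delta n})$. Likewise $|X(t)-X(u)|=O(\delta\sqrt n)$ whenever $|t-u|=O(\delta)$.

*Step 2: one branch governs the motion.* Let $a$ minimize $|\nabla F_a(z)|$. By (5.1), every other branch has gradient at least $\rho\sqrt n/2$ at $z$. So $|\nu_t|\ge\rho\sqrt n/4$ on the set $\mathcal J$ of times at which a branch other than $a$ is used. Since $I_{t_0}=O(\delta n)$, the set $\mathcal J$ has measure $O(\delta)$, and $\int_{\mathcal J}|\nu_t|\,dt=O(\delta\sqrt n)$. Some $t\notin\mathcal J$ has $|\nu_t|^2=O(\delta n)$, and therefore

$$|\nabla F_a(z)|=O(\sqrt{\delta n}). \tag{A.2}$$

Condition (A.2) is deterministic. If it fails, we have shown that (i) is overwhelming, so we may assume that it holds. Then $\nabla\hat F_a=O(\sqrt{\delta n})$ within distance $O(\sqrt{\delta n})$ of $z$.

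There is a node $t_1\notin\mathcal J$ with $t_1=O(\delta)$. At this node $\hat F_a=\hat F$, and $|X(t_1)-z|=O(\delta\sqrt n)$. So (A.1) gives

$$F_a(z)\le F(z)+O(\delta^{3/2}n). \tag{A.3}$$

Put $\gamma=\sqrt\delta\,\nabla H'(z)$. The preceding bounds also give

$$X(t)=z-\int_0^t\big[\nabla F_a(X(u))+\gamma\big]du+O(\delta\sqrt n). \tag{A.4}$$

*Step 3: linearization.* Let $z_t$ be the gradient flow of $F_a$ from $z$. It is deterministic, $F_a(z_t)\le F_a(z)$, and $|z_t-z|=O(\sqrt{\delta n})$ by (A.2). Define

$$D=\nabla^2F_a(z),\qquad y_t=-\int_0^te^{-uD}\gamma\,du,\qquad e_t(y)=\nabla F_a(z_t+y)-\nabla F_a(z_t)-Dy .$$

Let $y$ be a centered Gaussian vector with covariance $\Sigma\preceq O(\delta)I$. By the Gaussian Poincaré inequality and regularity,

$$E|e_t(y)-Ee_t(y)|^2\le\|\Sigma\|\;E\|\nabla^2F_a(z_t+y)-D\|_F^2=O(\delta^2n).$$

For a unit vector $v$, integration by parts gives

$$\langle v,Ee_t(y)\rangle=\int_0^1u\,E\operatorname{tr}\big(\Sigma\,\partial_v\nabla^2F_a(z_t+uy)\big)du\le\Lambda\|\Sigma\|_F=O(\delta\sqrt n).$$

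Consequently

$$\Xi=\int_0^{t_0}|e_t(y_t)|\,dt+\int_0^1|e_{t_0}(uy_{t_0})|\,du$$

has mean $O(\delta\sqrt n)$. It is an $O(1)$-Lipschitz function of $\gamma$, whose covariance is at most $O(\delta)I$. So $\Xi=O(\delta\sqrt n)$ with overwhelming probability. By (A.4) and Gronwall's inequality, $z'=z_{t_0}+y+O(\delta\sqrt n)$, where now $y=y_{t_0}$.

*Step 4: the descent.* Taylor's formula, with the remainder for $F_a$ bounded by $\Xi|y|$, gives

$$\hat F_a(z')=F_a(z_{t_0})+\langle\nabla F_a(z_{t_0}),y\rangle+\langle\gamma,z_{t_0}-z\rangle+\tfrac12\langle y,Dy\rangle+\langle\gamma,y\rangle+O(\delta^{3/2}n).$$

The second and third terms are centered Gaussian variables with variance $O(\delta^2n)$. They are $O(\delta^{3/2}n)$ with overwhelming probability. The next two terms sum to $-\int_0^{t_0}|e^{-tD}\gamma|^2dt$. By Gaussian concentration, this sum is within $O(\delta^{3/2}n)$ of its mean with overwhelming probability. Let $\alpha=\alpha(z)$, and let $\lambda_i$ be the eigenvalues of $D$. By (2.1), the mean is at most $-\delta\alpha^2\sum_i\int_0^{t_0}e^{-2t\lambda_i}dt$.

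For every real $\lambda$ and every $u\in[0,L']$,

$$-\alpha^2\int_0^{t_0}e^{-2t\lambda}dt\le\tfrac12\lambda u^2-\alpha u+\frac{u^2}{4t_0}.$$

Indeed, for $\lambda\ge0$ the integral is at least $(2\lambda+1/t_0)^{-1}$, and we complete the square. For $\lambda<0$ it is at least $t_0+|\lambda|t_0^2$, and $\alpha t_0\ge L'$.

We minimize over $u$, sum over the eigenvalues, and use (A.3). The result is

$$\hat F_a(z')\le F(z)+\delta\,\Gamma_{L'}(\alpha,D)+\tfrac14\zeta\delta n+O(\delta^{3/2}n).$$

Together with $|z'-z|=O(\sqrt{\delta n})$, this gives (ii) for small $\delta$. □

## References

1. Aluffi-Pentini, F., Parisi, V., Zirilli, F.: Global optimization and stochastic differential equations. J. Optim. Theory Appl. **47**, 1–16 (1985)
2. Anderson, G.W., Guionnet, A., Zeitouni, O.: An Introduction to Random Matrices. Cambridge University Press, Cambridge (2010)
3. Cépa, E.: Problème de Skorohod multivoque. Ann. Probab. **26**, 500–532 (1998)
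4. Chen, H.-B.: FRSB in the SK spin glass: convergence to full-interval support at zero temperature. arXiv:2607.18032 (2026)
5. Chiang, T.S., Hwang, C.R., Sheu, S.J.: Diffusion for global optimization in $\mathbb R^n$. SIAM J. Control Optim. **25**, 737–753 (1987)
6. El Alaoui, A., Montanari, A., Sellke, M.: Optimization of mean-field spin glasses. Ann. Probab. **49**, 2922–2960 (2021)
7. Geman, S., Hwang, C.R.: Diffusions for global optimization. SIAM J. Control Optim. **24**, 1031–1043 (1986)
8. Huang, B., Sellke, M.: Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847 (2021)
9. Huang, B., Sellke, M.: Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172 (2023)
10. Huang, B., Sellke, M., Sun, N.: Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416 (2026)
11. Jekel, D., Sandhu, J.S., Shi, J.: Potential Hessian ascent: the Sherrington–Kirkpatrick model. arXiv:2408.02360 (2024)
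12. Krylov, N.V.: Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. Electron. J. Probab. **4**, paper 2 (1999)
13. Lasry, J.-M., Lions, P.-L.: A remark on regularization in Hilbert spaces. Israel J. Math. **55**, 257–266 (1986)
14. Montanari, A.: Optimization of the Sherrington–Kirkpatrick Hamiltonian. arXiv:1812.10897 (2018)
15. Montanari, A., Subag, E.: Tight Lipschitz hardness for solving random polynomial equations. arXiv:2611.28390 (2026)
16. Parpas, P., Rustem, B., Pistikopoulos, E.N.: Linearly constrained global optimization and stochastic differential equations. J. Global Optim. **36**, 191–217 (2006)
17. Sellke, M.: The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. arXiv:2305.07956 (2023)
18. Shlyakhtenko, D.: $A$-valued semicircular systems. J. Funct. Anal. **166**, 1–47 (1999)
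19. Subag, E.: Following the ground states of full-RSB spherical spin glasses. Commun. Pure Appl. Math. **74**, 1021–1044 (2021)
20. Veretennikov, A.Yu.: On strong solutions and explicit formulas for solutions of stochastic integral equations. Math. USSR Sb. **39**, 387–403 (1981)
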